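\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,booktabs,algpseudocode}
\usepackage[ruled]{algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\epsilon}

\begin{document}
\allowdisplaybreaks
\title{Stochastic block coordinate and function alternation for all trade-offs at once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The Block-SMOO algorithm of Tran and Vicente finds an $\eps$-stationary point of one weighted sum of $q$ smooth non-convex objectives with $\mathcal{O}(\eps^{-4})$ stochastic partial gradients. Covering all weights by repeating the run on a grid raises the cost to the order of $\eps^{-(q+3)}$. In this work, we let the frequency vector of the algorithm follow a random walk, so that changing the weights costs nothing in expectation. A single run then returns an $\eps$-stationary point of \emph{every} weighted sum, without assuming bounded gradients. Its expected cost is $\mathcal{O}(\eps^{-4})$ for two objectives, $\mathcal{O}(\eps^{-4}\ln^4(1/\eps))$ for three, and $\mathcal{O}(\eps^{-(q+1)}\ln(1/\eps))$ for $q\ge4$. We also prove lower bounds for all stochastic gradient methods. They match these costs, logarithm included, for every $q\neq3$, and up to a factor $\ln^3(1/\eps)$ for $q=3$.

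\section{Introduction}

Problems with conflicting criteria are common in engineering and machine learning, and the right balance among the criteria is seldom known before the trade-offs have been seen. We study the stochastic multi-objective optimization (MOO) problem
\[
\min_{x\in\R^n}\ (f_1(x),\dots,f_q(x)),\qquad f_k(x)=\E[g_k(x,\xi)],\qquad q\ge2,
\]
with smooth, possibly non-convex objectives and a variable made of $s$ blocks $x_1,\dots,x_s$. The unit of cost is one stochastic partial gradient $\nabla_ig_k(x,\xi)$, which involves one objective and one block.

For $w$ in the unit simplex $W\subset\R^q$, let $F_w=\sum_kw_kf_k$. A point with $\|\nabla F_w(x)\|\le\eps$ is $\eps$-Pareto stationary with multiplier $w$. Our goal is one such point for each trade-off, that is, a map $w\mapsto\bar x(w)$ with
\begin{equation}\label{eq:goal}
\E\Big[\sup_{w\in W}\|\nabla F_w(\bar x(w))\|^2\Big]\le\eps^2 .
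\end{equation}
For convex objectives, the stationary points of the functions $F_w$ are exactly the weak Pareto minimizers. Without convexity, \eqref{eq:goal} is a first-order guarantee, and it does not ask for all Pareto stationary points.

\subsection{Literature review and motivation}

Most convergence rates in stochastic MOO concern a single point. This is so for multi-gradient methods~\cite{LV24,Zhou22,Chen26} and for the alternating bi-objective method~\cite{LV23}. Tran and Vicente~\cite{TV26} combined function alternation with stochastic block coordinate descent~\cite{XY15}. Their algorithm, Block-SMOO, fixes a frequency vector $m\in\mathbb{N}^q$ with sum $p$ and targets $F_m:=F_{m/p}$. Its main guarantee~\cite[Theorem~3.1]{TV26} assumes $L$-smoothness and $\E\|\nabla g_k(x,\xi)\|^2\le\sigma^2$, and after $T$ cycles it reads
\begin{equation}\label{eq:TV}
\E\|\nabla F_m(\bar x)\|^2\le\frac2{\sqrt T}\Big(F_m(x^0)-\inf F_m+L\sigma^2p^2\Big[s+\frac{Ls^3}3\Big]\Big).
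\end{equation}
One weight vector thus costs $\mathcal{O}(\eps^{-4})$, as in stochastic gradient descent~\cite{GL13}, and this order is optimal under bounded variance~\cite{Arj23}. To approximate a Pareto front, \cite{TV26} makes a separate run for each $m$ on a grid. Accuracy $\eps$ at all weights calls for the order of $\eps^{-(q-1)}$ grid points. The total is therefore of order $\eps^{-(q+3)}$, even when each run uses an optimal single-objective method.

Sharing work among weights is an old idea. It underlies homotopy methods~\cite{Hil01}, evolutionary heuristics with moving weights~\cite{Jin01}, and learned Pareto fronts~\cite{Nav21}. Complexity bounds for whole solution paths are available under convexity or regularity of the path~\cite{Ndi19,BDK21,DGG25}. Non-convex problems may have no continuous path of stationary points to follow. Front-descent methods~\cite{LMP24} do have non-convex guarantees, but they use exact function values and gradients and a set-based notion of stationarity. We know of no earlier bound for~\eqref{eq:goal}, under smoothness alone, that improves on separate runs.

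The obstacle is that a change of weights breaks the telescoping of function values. One can pay for the total variation of the weights, as in~\cite{Zhou22}, but a path through the whole grid has length of order $\eps^{-(q-2)}$. Drawing independent weights at every step~\cite{Lin22} avoids this payment, but it solves the problem only for the mean weight.

\subsection{Contributions of this paper}

We extend the guarantee~\eqref{eq:TV} from one weight vector to all of them. Our algorithm, Walk-SMOO, keeps the cycle of Block-SMOO and adds an outer loop in which $m$ moves as a supermartingale. Since a weighted sum is linear in its weights, these moves preserve the telescoping in expectation. A random walk with steps of size $\eps$ makes about $\eps^{-2}$ moves before it leaves the simplex, and all of them share one initial optimality gap.

The resulting costs are shown below. With two objectives, all trade-offs together cost the same order as a single one. With three, as in the Pareto front experiment of~\cite{TV26}, this remains true up to logarithms.

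\begin{center}
\begin{tabular}{l|ccc}
\toprule
 & $q=2$ & $q=3$ & $q\ge4$\\
\midrule
Separate runs & $\eps^{-5}$ & $\eps^{-6}$ & $\eps^{-(q+3)}$\\
Upper bound (Theorem~\ref{thm:main}) & $\eps^{-4}$ & $\eps^{-4}\ln^4(1/\eps)$ & $\eps^{-(q+1)}\ln(1/\eps)$\\
Lower bound (Theorem~\ref{thm:lower}) & $\eps^{-4}$ & $\eps^{-4}\ln(1/\eps)$ & $\eps^{-(q+1)}\ln(1/\eps)$\\
\bottomrule
\end{tabular}
\end{center}

In addition, bounded variance replaces bounded gradients, and the cost grows like $s^2$ in the number of blocks, where \eqref{eq:TV} gives $s^7$.

Several tools are borrowed. The estimate for one cycle adapts the random reshuffling analysis of~\cite{MKR20}. Testing a randomly selected iterate comes from~\cite{GL13}, and our test uses the median-of-means estimator of~\cite{NY83,HS16}. The hitting estimate is a standard Green function argument~\cite{LL10}. The lower bound combines~\cite{Arj23} with bump functions, as in nonparametric regression~\cite{Sto82}, and its logarithm has the same origin as in computation with noisy bits~\cite{FRPU94}.

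Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:ana} states the results, and Section~\ref{sec:con} lists open questions. The longer proofs are in the Appendix.

\section{Stochastic alternation algorithm with moving frequencies}\label{sec:alg}

The building block is Algorithm~\ref{alg:cycle}. It is one outer iteration of Block-SMOO with randomly reshuffled objectives, and it costs $sp$ partial gradients. Throughout, $p=\sum_km_k$ refers to the current frequency vector and $d=q-1$.

\begin{algorithm}[ht]
\caption{$\textsc{Cycle}(x,m)$, from~\cite{TV26}}\label{alg:cycle}
\begin{algorithmic}[1]
\For{each block $i$, in a fixed or independently shuffled order}
\State Draw $\pi:\{0,\dots,p-1\}\to\{1,\dots,q\}$ uniformly subject to $|\pi^{-1}(k)|=m_k$ for all $k$.
\State For $j=0,\dots,p-1$, set $x_i\gets x_i-\alpha\nabla_ig_{\pi(j)}(x,\xi)$ with a fresh sample $\xi$.
\EndFor
\State \Return $x$.
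\end{algorithmic}
\end{algorithm}

We first define a \emph{grid} of frequency vectors. It is finer near the boundary of the simplex, because an objective with a small weight may have a large gradient. Let $N\ge2$ be a power of two and $P=4N^2$. For each scale $a\in\{1,2,4,\dots,N\}$, let $I_a=\{aj:j=a,\dots,4a\}$, and put
\[
I=\bigcup_aI_a,\qquad \M=\{m\in I^q:\max_km_k=P\},\qquad M=|\M|\le q(6N)^d .
\]
Every $m\in\M$ has $P\le p\le qP$. A weight $w\in W$ is rounded to the vector $\lceil w\rceil\in\M$ whose $k$-th entry is the smallest element of $I$ that is at least $Pw_k/\max_lw_l$.

Next, we order the grid. A \emph{tour} lists the elements of $\M$ as $m^1,\dots,m^M$ and gives each a flag $c^t\in\{0,1\}$. The value $c^t=1$ calls for a cold start from the initial point $x^0$. For $q=2$, we list the vectors $(P,j)$, $j\in I$, by decreasing $j$, and then the remaining vectors $(j,P)$ by decreasing $j$. Only the first vector of each list has flag $1$.

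For $q\ge3$, we cover $\M$ by boxes. A box fixes one entry at $P$ and assigns scales $a_1,\dots,a_d$ to the other entries. Writing the fixed entry last, its vectors are
\[
m(z)=(a_1z_1,\dots,a_dz_d,P),\qquad z\in Q=\prod_{k=1}^d\{a_k,\dots,4a_k\}.
\]
Let $Q^+=\prod_k\{1,\dots,5a_k-1\}$. We take the boxes in a fixed order. While the current box has an unlisted vector, we launch an independent walk $Z$ as follows.
\begin{itemize}
\item $Z(0)$ is uniform on $Q^+$. The coordinates move as independent continuous-time simple symmetric random walks, the $k$-th with jump rate $a_k^2$.
\item The walk ends when it leaves $Q^+$ or at time $1/(2d)$, whichever comes first.
\item Whenever it is at some $z\in Q$ with $m(z)$ unlisted, $m(z)$ is appended to the tour. The first vector appended by a walk has flag $1$, and the others have flag $0$.
\end{itemize}
The tour is drawn in advance and needs no gradient evaluations.

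Finally, a \emph{test} decides when to move to the next vector. It estimates the residual
\begin{equation}\label{eq:res}
R_m(x)=\Big\|\sum_k\frac{m_k}p\nabla f_k(x)\Big\|+\frac1p\sum_k\sqrt{m_k}\,\|\nabla f_k(x)\|,
\end{equation}
whose second term accounts for rounding. For each $k$, we form $\ell$ independent averages of $b$ stochastic gradients of $f_k$ at $x$, each gradient being assembled from $s$ partial ones. Among the balls that are centered at one of these averages and contain more than half of them, we take a smallest one and call its center $\hat g_k$. The point $x$ passes if \eqref{eq:res}, with $\hat g_k$ in place of $\nabla f_k(x)$, is at most $3\eps/16$.

Algorithm~\ref{alg:walk} assembles these parts. One pass of its repeat loop is a \emph{round}, and the rounds spent on one vector $m^t$ form a \emph{stage}. The rare resets to $x^0$ keep the objective values under control when gradients are unbounded.

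\begin{algorithm}[ht]
\caption{Walk-SMOO Algorithm}\label{alg:walk}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0$ and parameters $\eps,N,\alpha,\gamma,B,\ell,b$. Draw the tour $(m^t,c^t)_{t=1}^M$.
\For{$t=1,\dots,M$}
\State If $c^t=1$, set $x\gets x^0$.
\Repeat
\For{$B$ iterations}
\State Store $x$ and set $x\gets\textsc{Cycle}(x,m^t)$.
\State With probability $\gamma$, reset $x\gets x^0$.
\EndFor
\State Draw $\bar x_{m^t}$ uniformly from the $B$ points stored in this round.
\Until{$\bar x_{m^t}$ passes the test for $m^t$.}
\EndFor
\State \textbf{Output:} the map $\bar x(w)=\bar x_{\lceil w\rceil}$.
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:ana}

We begin with the guarantee for Walk-SMOO, continue with a variant that takes weighted-sum steps, and end with the lower bound. The symbol $C_q$ denotes constants that depend only on $q$.

\subsection{The non-convex case}

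Our first assumption is that of~\cite{TV26}, imposed for all frequency vectors, including those with a single non-zero entry.

\begin{assumption}[Smoothness and Lower Bounds]\label{as:L}
Each $\nabla f_k$ is $L$-Lipschitz continuous, and $f_k(x^0)-\inf f_k\le\Delta$ for all $k$.
\end{assumption}

The second follows from the bounded second moment assumed in~\cite{TV26}, but it does not restrict the true gradients. All samples are drawn independently.

\begin{assumption}[Unbiasedness and Bounded Variance]\label{as:var}
For all $k$, $i$, and $x$, we have $\E_\xi[\nabla_ig_k(x,\xi)]=\nabla_if_k(x)$ and $\E_\xi\|\nabla_ig_k(x,\xi)-\nabla_if_k(x)\|^2\le\sigma^2$.
\end{assumption}

Given $\eps>0$, let $\kappa=L\Delta/\eps^2$. Let $P=4N^2$ be the smallest power of four with $P\ge2^{13}q^2\kappa$, and let $\ell=\lceil8\ln(qMP)\rceil$. Our main result is stated in terms of
\[
G_2(\kappa)=\kappa,\qquad G_3(\kappa)=\kappa\ln^4\kappa,\qquad G_q(\kappa)=\kappa^{(q-1)/2}\ln\kappa\quad(q\ge4).
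\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:L} and~\ref{as:var} hold, and let $\kappa\ge3$. With $\nu=\lceil1+\sigma^2/(L\Delta)\rceil$, choose
\[
\alpha=\frac1{16qs\nu LP},\qquad\gamma=qL\alpha,\qquad B=s\nu\ell,\qquad b=2s\nu P .
\]
Then Algorithm~\ref{alg:walk} stops almost surely, and its output satisfies
\[
\E\Big[\sup_{w\in W}\|\nabla F_w(\bar x(w))\|^2\Big]\le\eps^2 .
\]
The expected number of stochastic partial gradients is at most
\begin{equation}\label{eq:cost}
C_q\,s^2\,\frac{\sigma^2+L\Delta}{\eps^2}\,G_q(\kappa).
\end{equation}
\end{theorem}

The proof is in Section~\ref{app:main} of the Appendix, and we outline it here. It follows the non-negative potential
\[
\Psi_m(x)=\frac1P\sum_{k=1}^qm_k\big(f_k(x)-\inf f_k\big),
\]
which is linear in $m$ and satisfies $\Psi_m(x^0)\le q\Delta$ on $\M$. One cycle from $x$ to $x^+$ gives
\begin{equation}\label{eq:step}
\E[\Psi_m(x^+)]\le\Big(1+\frac\gamma2\Big)\Psi_m(x)-\frac{P\alpha}4\|\nabla F_m(x)\|^2+\gamma\Delta .
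\end{equation}
It follows that the expected number of rounds in a stage is at most two plus a multiple of the expected decrease of the potential in that stage. These decreases telescope along the tour because of the next lemma, which is proved in Section~\ref{app:tour}.

\begin{lemma}\label{lem:tour}
For every $t<M$, the tour satisfies, componentwise,
\begin{equation}\label{eq:fair}
\E\big[(1-c^{t+1})\,m^{t+1}\,\big|\,m^1,c^1,\dots,m^t,c^t\big]\le m^t .
\end{equation}
The expected number of cold starts, $K=\E[\sum_tc^t]$, equals $2$ for $q=2$. It is at most $C_3\ln^4N$ for $q=3$ and at most $C_qN^{q-3}\ln N$ for $q\ge4$.
\end{lemma}

The total expected decrease is then at most $qK\Delta$, whereas separate runs pay for the initial gap $M$ times. Randomness is needed for this argument when $q\ge3$. A deterministic tour obeying~\eqref{eq:fair} is non-increasing between cold starts, and $\M$ contains the order of $N^{q-2}$ pairwise incomparable vectors. The same proof would then give no better than $\eps^{-(q+2)}$.

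The cost in Theorem~\ref{thm:main} is random, unlike that of~\eqref{eq:TV}. A fixed budget of ten times~\eqref{eq:cost} suffices, by Markov's inequality, to reach accuracy $4\eps$ at all weights with probability at least $0.8$.

\subsection{The case of weighted-sum steps}

The term $L\Delta$ next to $\sigma^2$ in~\eqref{eq:cost} comes from the length of a cycle. It disappears if the inner step may combine all objectives and blocks.

\begin{theorem}\label{thm:ws}
Let Assumptions~\ref{as:L} and~\ref{as:var} hold, and let $\kappa\ge3$. Choose $\gamma=2q/P$, $B=\ell$, and $b=\lceil1+2sP\sigma^2/(L\Delta)\rceil$. In Algorithm~\ref{alg:walk}, replace the cycle by $x^+=x-\frac1L\sum_k\frac{m_k}p\bar g_k$, where $\bar g_k$ is an average of $b$ stochastic gradients of $f_k$ at $x$. Then \eqref{eq:goal} holds, and the expected number of partial gradients is at most $C_q\,s\,(1+s\sigma^2/\eps^2)\,G_q(\kappa)$.
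\end{theorem}

\begin{proof}
The search direction is unbiased, with variance at most $s\sigma^2/b\le L\Delta/(2P)$. Smoothness gives
\[
\E[F_m(x^+)]\le F_m(x)-\frac1{2L}\|\nabla F_m(x)\|^2+\frac\Delta{4P}.
\]
Multiplying by $p/P\in[1,q]$ yields~\eqref{eq:step} with $\alpha:=2/(LP)$. Conditions~\eqref{eq:conds} also hold, so Steps 2--5 of Section~\ref{app:main} apply unchanged. A round now costs $2qs\ell b$, where $b\le C_q(1+s\sigma^2/\eps^2)$. The claim follows from~\eqref{eq:totals} and~\eqref{eq:G}.
\end{proof}

\subsection{The lower bound}

We now consider arbitrary randomized algorithms that see the objectives only through stochastic gradients. A query chooses $k$ and $x$ adaptively and receives the full vector $\nabla g_k(x,\xi)$, so we take $s=1$. A full gradient contains all partial ones and dummy variables can be added, so the bound carries over to every $s$.

\begin{theorem}\label{thm:lower}
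For each $q\ge2$ there are $c_q,\kappa_q>0$ with the following property. Let $\eps\le\sigma$ and $\kappa\ge\kappa_q$. Suppose that an algorithm achieves~\eqref{eq:goal} with at most $\mathcal{C}$ queries in expectation on every problem, in every dimension, that satisfies Assumptions~\ref{as:L} and~\ref{as:var}. Then
\[
\mathcal{C}\ge c_q\,\frac{\sigma^2}{\eps^2}\Big(\kappa+\kappa^{(q-1)/2}\ln\kappa\Big).
\]
\end{theorem}

The proof is in Section~\ref{app:lower}. The first term is the single-objective bound of~\cite{Arj23}, and the second already holds for strongly convex objectives on $\R^{q-1}$.

For fixed $s$ and $q\ne3$, Theorem~\ref{thm:main} therefore has the optimal dependence on $\eps$ for every $\sigma>0$. It is also optimal in $L$, $\Delta$, and $\sigma$ when $\sigma^2\ge L\Delta$, and Theorem~\ref{thm:ws} is optimal in all four parameters throughout the range of Theorem~\ref{thm:lower}. In particular, for $q\ge4$, the non-convex problem has the same order of complexity as the strongly convex one.

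\section{Concluding remarks}\label{sec:con}

We have shown that the non-convex guarantee of Block-SMOO can be obtained for all weights in one run, at a cost of optimal order for $q\neq3$. The proof needs no regularity of the solutions as functions of the weights. It uses a descent bound for one cycle and the linearity of a weighted sum in its weights.

For three objectives, a factor $\ln^3\kappa$ separates our bounds. It arises from covering the grid with planar random walks, and we do not know whether it can be removed. Our constants are not optimized and grow exponentially with $q$, the parameters depend on $L$, $\Delta$, and $\sigma$, and the method has not been tested numerically.

\appendix
\section*{Appendix}

\section{Basic notations and lemmas}

Write $\phi_k=f_k-\inf f_k$ and $\Phi_m=\sum_k(m_k/p)\phi_k$, so that $\Psi_m=(p/P)\Phi_m$. The descent lemma at $x-\nabla f_k(x)/L$ gives the standard inequality
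\begin{equation}\label{eq:self}
\|\nabla f_k(x)\|^2\le2L\phi_k(x).
\end{equation}
Assumptions~\ref{as:L} and~\ref{as:var} hold in this section, and $P$ and $\ell$ are as in Section~\ref{sec:ana}. The three lemmas below concern the grid, the test, and the cycle.

\begin{lemma}\label{lem:grid}
For all $x\in\R^n$, $w\in W$, and $m\in\M$,
\begin{itemize}
\item[(a)] $\|\nabla F_w(x)\|\le2R_{\lceil w\rceil}(x)$;
\item[(b)] $R_m(x)^2\le2\|\nabla F_m(x)\|^2+(4qL/P)\Psi_m(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $m=\lceil w\rceil$ and $v=Pw/\max_lw_l$. If $v_k\le1$, then $m_k=1$. Otherwise $a^2<v_k\le4a^2$ for some scale $a$, and $m_k-v_k<a$. In both cases $0\le m_k-v_k\le\sqrt{m_k}$. Since $p\ge4q$, we get $\|v\|_1\ge p-\sqrt{qp}\ge p/2$. Now take norms in
\[
\|v\|_1\nabla F_w(x)=p\nabla F_m(x)-\sum_k(m_k-v_k)\nabla f_k(x).
\]
(b) By the Cauchy--Schwarz inequality and~\eqref{eq:self}, the square of the second term of~\eqref{eq:res} is at most $2qLp^{-2}\sum_km_k\phi_k(x)\le(2qL/P)\Psi_m(x)$.
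\end{proof}

Call a test \emph{accurate} if $\|\hat g_k-\nabla f_k(x)\|\le\eps/32$ for all $k$.

\begin{lemma}\label{lem:test}
Let $b\ge2sP\sigma^2/(L\Delta)$. Given the past and the tested point $x$, a test is inaccurate with probability at most $\delta:=1/(MP)$. In an accurate test, passing implies $R_m(x)\le\eps/4$ and failing implies $R_m(x)>\eps/8$.
\end{lemma}

\begin{proof}
Each average has variance at most $s\sigma^2/b\le L\Delta/(2P)\le2^{-16}\eps^2$. By Chebyshev's inequality, it lies within $\eps/96$ of $\nabla f_k(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the averages do so, except with probability $e^{-\ell/8}\le\delta/q$. In that case the selected ball has radius at most $2\eps/96$ and contains one of these averages, so $\|\hat g_k-\nabla f_k(x)\|\le\eps/32$. A union bound over $k$ proves the first claim.

Since $\sum_k\sqrt{m_k}\le p$, an accurate test estimates $R_m(x)$ within $\eps/16$, which proves the second.
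\end{proof}

\begin{lemma}\label{lem:cycle}
Let $x^+$ be the output of Algorithm~\ref{alg:cycle} for given $x$ and $m\in\M$. If $sLp\alpha\le1/16$, then
\[
\E[\Phi_m(x^+)]\le\Phi_m(x)-\frac{p\alpha}4\|\nabla F_m(x)\|^2+3Lp\alpha^2\big(2L\Phi_m(x)+s\sigma^2\big).
\]
\end{lemma}

\begin{proof}
Condition on the order of the blocks. Put $h=p\alpha$, $g=\nabla F_m(x)$, and $\eta=(2L\Phi_m(x)+s\sigma^2)/p$. Let $\pi_i$ be the mapping drawn for block $i$, let $y_{i,j}$ be the iterate after $j$ steps on that block, and let $u_{i,j}$ be the $i$-th block of $y_{i,j}-x$. All iterates have finite second moments, by induction. For $0\le j\le p$,
\[
u_{i,j}=-\alpha\Big(jg_i+S_{i,j}+\sum_{l<j}r_{i,l}+\sum_{l<j}e_{i,l}\Big),
\]
where $e_{i,l}$ is the sampling error of step $l$ and
\[
S_{i,j}=\sum_{l<j}\big(\nabla_if_{\pi_i(l)}(x)-g_i\big),\qquad r_{i,l}=\nabla_if_{\pi_i(l)}(y_{i,l})-\nabla_if_{\pi_i(l)}(x).
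\]
The $p$ terms of $S_{i,p}$ are exchangeable and sum to zero, so any two of them have a non-positive expected inner product. With~\eqref{eq:self}, this gives
\[
\sum_i\E\|S_{i,j}\|^2\le j\sum_k\frac{m_k}p\|\nabla f_k(x)-g\|^2\le2pL\Phi_m(x).
\]
The errors $e_{i,l}$ are martingale differences, so $\sum_i\E\|\sum_{l<j}e_{i,l}\|^2\le ps\sigma^2$. Setting $V=p^{-1}\sum_i\sum_{l<p}\E\|r_{i,l}\|^2$, we obtain
\[
\sum_i\E\|u_{i,j}\|^2\le D:=4h^2(\|g\|^2+\eta+V),\qquad0\le j\le p.
\]
In particular, $\E\|x^+-x\|^2\le D$.

Every block of $y_{i,l}$ other than the $i$-th agrees with $x$ or with $x^+$. Hence $\|r_{i,l}\|^2\le L^2(\|x^+-x\|^2+\|u_{i,l}\|^2)$, and $V\le(s+1)L^2D\le2sL^2D$. As $sLh\le1/16$, we have $4h^2V\le D/32$, and therefore
\[
D\le5h^2(\|g\|^2+\eta),\qquad\frac h2V\le\frac{LD}{16}.
\]
Because $S_{i,p}=0$ and the sampling errors have mean zero, Young's inequality gives $\E[g^\top(x^+-x)]\le-\frac h2\|g\|^2+\frac h2V$. By the descent lemma,
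\[
\E[\Phi_m(x^+)]-\Phi_m(x)\le-\frac h2\|g\|^2+\frac9{16}LD\le-\frac h2\|g\|^2+3Lh^2(\|g\|^2+\eta).
\]
The claim follows from $3Lh\le1/4$.
\end{proof}

\section{Proof of the properties of the tour}\label{app:tour}

We prove Lemma~\ref{lem:tour}.
\medskip

\begin{proof}
For $q=2$, the vectors decrease between the two cold starts, and both claims are immediate. Let $q\ge3$.

The process $m(Z)$, stopped when the walk ends, is a bounded martingale. Its entries are non-negative, also at the exit from $Q^+$. Consider the stopping time at which $m^t$ is appended. Let $\tau'$ be the next time at which the same walk appends a vector, or the end of that walk if there is no such time. In the first case, $c^{t+1}=0$ and $m^{t+1}=m(Z(\tau'))$. In the second, $c^{t+1}=1$. Thus $(1-c^{t+1})m^{t+1}\le m(Z(\tau'))$, and optional stopping gives~\eqref{eq:fair}.

To bound $K$, it suffices to count the walks. Fix a box and $z\in Q$, and let $H$ be the time that one walk spends at $z$. To leave $Q^+$ from $z$, some coordinate $k$ must move by at least $a_k$. That coordinate has variance $a_k^2\tau$ at time $\tau$. By Kolmogorov's maximal inequality, an exit by time $1/(2d)$ has probability at most $1/2$. The walk killed outside $Q^+$ has a symmetric transition function, and $Z(0)$ is uniform. Hence
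\begin{equation}\label{eq:H1}
\E[H]=\frac1{|Q^+|}\int_0^{1/(2d)}\Prob_z(\text{no exit by time }\tau)\,d\tau\ge\frac1{4d\,5^d\prod_ka_k}.
\end{equation}

A free one-dimensional walk of rate $a^2$ is at its starting point at time $\tau$ with probability
\[
\frac1{2\pi}\int_{-\pi}^\pi e^{-a^2\tau(1-\cos\theta)}\,d\theta\le\min\Big\{1,\frac1{a\sqrt\tau}\Big\},
\]
where we used $1-\cos\theta\ge2\theta^2/\pi^2$. The strong Markov property at the first visit to $z$ gives
\begin{equation}\label{eq:H2}
\E[H]\le\Prob(Z\text{ visits }z)\,\frac{A}{\prod_ka_k},\qquad A:=\int_0^1\prod_{k=1}^d\min\{a_k,\tau^{-1/2}\}\,d\tau .
\end{equation}
By~\eqref{eq:H1} and~\eqref{eq:H2}, each walk visits $z$ with probability at least $\rho=1/(4d\,5^dA)$. Since $|Q|\le M$, the expected number of walks launched in the box is at most
\[
\sum_{j\ge0}\min\{1,Me^{-\rho j}\}\le\frac{2+\ln M}\rho .
\]
Summing over the $q$ choices of the fixed entry and over all scales yields
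\[
K\le4qd\,5^d(2+\ln M)\int_0^1S(\tau)^d\,d\tau,\qquad S(\tau)=\sum_{a\in\{1,2,4,\dots,N\}}\min\{a,\tau^{-1/2}\}.
\]

We always have $S(\tau)\le2N$. For $\tau\ge N^{-2}$, the scales $a\le\tau^{-1/2}$ contribute at most $2\tau^{-1/2}$, and there are at most $1+\log_2(N\sqrt\tau)$ other scales. So $S(\tau)\le\tau^{-1/2}(3+\log_2(N\sqrt\tau))$. With $u=N\sqrt\tau$,
\[
\int_0^1S(\tau)^d\,d\tau\le N^{d-2}\Big(2^d+2\int_1^Nu^{1-d}(3+\log_2u)^d\,du\Big).
\]
The last integral is $\mathcal{O}(\ln^3N)$ for $d=2$ and is bounded uniformly in $N$ for $d\ge3$. As $2+\ln M\le C_q\ln N$, the bounds on $K$ follow.
\end{proof}

\section{Proof of the non-convex case}\label{app:main}

We prove Theorem~\ref{thm:main}. Steps 2--5 use only~\eqref{eq:step} and the following conditions, which the parameters of the theorem satisfy:
\begin{equation}\label{eq:conds}
\gamma=qL\alpha\le\frac12,\qquad LP\alpha B\ge\frac\ell{16q},\qquad b\ge\frac{2sP\sigma^2}{L\Delta}.
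\end{equation}

\begin{proof}
\emph{Step 1: one cycle.} For $m\in\M$, we have $p\le qP$, so $sLp\alpha\le1/16$. Multiply the bound of Lemma~\ref{lem:cycle} by $p/P$. Then \eqref{eq:step} follows from $p^2/P\ge P$ and
\[
6L^2p\alpha^2\le\frac38L\alpha\le\frac\gamma2,\qquad3L\frac{p^2}P\alpha^2s\sigma^2\le3q\gamma\,sP\alpha\sigma^2=\frac{3\gamma\sigma^2}{16\nu L}\le\gamma\Delta .
\]

\emph{Step 2: the reset.} Let $x'$ be the iterate after the cycle and the possible reset, and let $\lambda=P\alpha/16$. By~\eqref{eq:step} and $\gamma\le1/2$,
\begin{align*}
\E[\Psi_m(x')]&\le(1-\gamma)\E[\Psi_m(x^+)]+\gamma q\Delta\\
&\le\Big(1-\frac\gamma2\Big)\Psi_m(x)-\frac{P\alpha}8\|\nabla F_m(x)\|^2+2\gamma q\Delta .
\end{align*}
Lemma~\ref{lem:grid}(b) gives $\lambda R_m(x)^2\le\frac{P\alpha}8\|\nabla F_m(x)\|^2+\frac\gamma4\Psi_m(x)$. The choice of $P$ gives $2\gamma q\Delta=32\lambda q^2L\Delta/P\le\lambda\eps^2/256$. Therefore
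\begin{equation}\label{eq:key}
\E[\Psi_m(x')]+\lambda R_m(x)^2\le\Psi_m(x)+\frac{\lambda\eps^2}{256}.
\end{equation}

\emph{Step 3: one stage.} Condition on the tour and on all earlier stages, and let $m$ be the current vector. Let $J$ be the number of rounds in the stage. Let $y_r$ be the iterate after round $r$, with $y_0$ the starting point, and let $X_r$ be $64/\eps^2$ times the squared residual of the point tested in round $r$. Define $\Gamma=64/(\lambda B\eps^2)$. By~\eqref{eq:conds},
\begin{equation}\label{eq:Gamma}
\Gamma q\Delta\le\frac{2^{14}q^2\kappa}\ell\le\frac{2P}\ell .
\end{equation}
The tested point is uniform among the $B$ stored points. Summing~\eqref{eq:key} over a round thus gives, on the event $J\ge r$,
\[
\E\big[\Gamma\Psi_m(y_r)+X_r\,\big|\,\text{rounds before }r\big]\le\Gamma\Psi_m(y_{r-1})+\tfrac14 .
\]
This event is determined by the rounds before $r$. For an integer $u\ge1$, put $J_u=\min\{J,u\}$ and $Y_u=\E[\sum_{r\le J_u}X_r]$. Summing over $r\le u$, we get
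\begin{equation}\label{eq:stage1}
\Gamma\,\E[\Psi_m(y_{J_u})]+Y_u\le\Gamma\Psi_m(y_0)+\tfrac14\E[J_u].
\end{equation}
Every round $r<J_u$ ends with a failed test. By Lemma~\ref{lem:test}, either $X_r>1$ or that test is inaccurate. Hence $\E[J_u]\le1+Y_u+\delta\,\E[J_u]$, and $\delta\le1/4$ implies
\begin{equation}\label{eq:stage2}
\E[J_u]\le\tfrac43(1+Y_u).
\end{equation}
Substituting into~\eqref{eq:stage1} yields
\begin{equation}\label{eq:stage3}
Y_u+\tfrac32\Gamma\,\E[\Psi_m(y_{J_u})]\le\tfrac12+\tfrac32\Gamma\Psi_m(y_0).
\end{equation}
Since $\Psi_m\ge0$, both $Y_u$ and $\E[J_u]$ are bounded in $u$, so $J$ is finite almost surely. By monotone convergence and Fatou's lemma, \eqref{eq:stage2} and~\eqref{eq:stage3} also hold without truncation.

\emph{Step 4: the whole tour.} Let $x^t_{\rm in}$ and $x^t_{\rm out}$ be the first and last iterates of stage $t$. Then
\[
\Psi_{m^{t+1}}(x^{t+1}_{\rm in})\le c^{t+1}q\Delta+\frac1P\sum_k(1-c^{t+1})\,m_k^{t+1}\,\phi_k(x^t_{\rm out}).
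\]
The point $x^t_{\rm out}$ depends only on the first $t$ entries of the tour and on randomness independent of the tour. Since $\phi_k\ge0$, property~\eqref{eq:fair} gives
\begin{equation}\label{eq:link}
\E[\Psi_{m^{t+1}}(x^{t+1}_{\rm in})]\le q\Delta\,\E[c^{t+1}]+\E[\Psi_{m^t}(x^t_{\rm out})].
\end{equation}
These expectations are finite, by induction using~\eqref{eq:stage3}. As $c^1=1$ and the last potential is non-negative, \eqref{eq:link} implies
\[
\sum_{t=1}^M\E\big[\Psi_{m^t}(x^t_{\rm in})-\Psi_{m^t}(x^t_{\rm out})\big]\le qK\Delta .
\]
Let $\bar Y$ be the expected sum of $X_r$ over all rounds of the run, and let $\bar J$ be the expected number of rounds. Summing the untruncated forms of~\eqref{eq:stage3} and~\eqref{eq:stage2} over the stages and using~\eqref{eq:Gamma}, we obtain
\begin{equation}\label{eq:totals}
\bar Y\le\frac M2+\frac{3PK}\ell,\qquad\bar J\le\frac43(M+\bar Y)\le\frac2\ell\,(M\ell+2PK).
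\end{equation}

\emph{Step 5: accuracy.} A point that passes an accurate test has residual at most $\eps/4$. By Lemma~\ref{lem:grid}(a),
\[
\sup_{w\in W}\|\nabla F_w(\bar x(w))\|^2\le4\max_{m\in\M}R_m(\bar x_m)^2\le\frac{\eps^2}4+\frac{\eps^2}{16}\sum_rX_r\,\mathbf{1}\{\text{test $r$ is inaccurate}\},
\]
where the sum runs over all rounds. Each $X_r$ is determined before its test samples are drawn, so the sum has expectation at most $\delta\bar Y$. Since $K\le M$, we have $\bar Y\le4MP=4/\delta$. This proves~\eqref{eq:goal}.

\emph{Step 6: cost.} The cycles of a round use $Bsp\le qs^2\nu P\ell$ partial gradients, and its test uses $qs\ell b=2qs^2\nu P\ell$. By~\eqref{eq:totals}, the expected total is at most $6qs^2\nu P(M\ell+2PK)$. We have $P\le C_q\kappa$, $M\le C_q\kappa^{(q-1)/2}$, and $\ell\le C_q\ln\kappa$. Together with Lemma~\ref{lem:tour}, these bounds give
\begin{equation}\label{eq:G}
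M\ell+2PK\le C_qG_q(\kappa).
\end{equation}
Finally, $\nu\kappa\le2(\sigma^2+L\Delta)/\eps^2$, and \eqref{eq:cost} follows.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

We use the following result, in the form established in the proof of~\cite[Theorem~3]{Arj23}. There are absolute constants $c',c''>0$ such that, for $\eps_0^2\le c'L\Delta$ and every randomized algorithm, there exist an $L$-smooth function $f$ with initial gap at most $\Delta$ and an unbiased gradient oracle of variance at most $\sigma^2$ with this property: with probability at least $1/2$, each of the first $c''L\Delta\sigma^2/\eps_0^4$ query points has $\|\nabla f\|>\eps_0$.
\medskip

\begin{proof}
It suffices to prove the two terms of Theorem~\ref{thm:lower} separately.

For the first, take all objectives equal to $f$, and append $\bar x(w)$, for one fixed $w$, as a last query. By Markov's inequality, with probability at least $1-\frac14-\frac19>\frac12$, this query is among the first $4\mathcal{C}+1$ and has gradient norm at most $3\eps$. The cited result with $\eps_0=3\eps$ gives $4\mathcal{C}+1\ge c''\kappa\sigma^2/(81\eps^2)$. Since $\eps\le\sigma$, the first term follows when $\kappa_q$ is large.

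For the second, work in $\R^d$ with $x^0=0$. Fix a smooth function $\varphi$, supported in the open unit ball, such that $\nabla\varphi(0)$ is the first unit vector $e_1$. Let $C_0$ bound $|\varphi|$, $\|\nabla\varphi\|$, and $\|\nabla^2\varphi\|$, and put
\[
\mu=\frac L2,\qquad D=\sqrt{\frac{2\Delta}L},\qquad\rho=\frac{6C_0\eps}\mu .
\]
Let $z_1,\dots,z_H$ be the points of $2\rho\mathbb{Z}^d$ in $[0,D/d]^d$. Their number $H$ is at least $(D/(2\rho d))^d$, which equals $\kappa^{d/2}$ times a constant depending only on $q$. For independent uniform signs $\theta_1,\dots,\theta_H$, define
\[
\psi_i(x)=3\eps\rho\,\varphi\Big(\frac{x-z_i}\rho\Big),\qquad\psi=\sum_{i=1}^H\theta_i\psi_i,
\]
and
\[
f_q(x)=\frac\mu2\|x\|^2+\psi(x),\qquad f_k(x)=f_q(x)-\mu D\,e_k^\top x\quad(k\le d).
\]
The functions $\psi_i$ have disjoint supports. Hence $\|\nabla^2\psi\|\le\mu/2$, $\|\nabla\psi\|\le3C_0\eps$, and $|\psi|\le36C_0^2\Delta/\kappa$. Each $f_k$ is thus $L$-smooth and $L/4$-strongly convex. Its initial gap is at most $\mu D^2/2+2\sup|\psi|\le\Delta$ when $\kappa_q$ is large. The oracle adds independent $\mathcal{N}(0,(\sigma^2/d)I_d)$ noise to the gradient.

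We first show that an accurate output reveals all the signs. Let $w^i\in W$ have $z_i/D$ as its first $d$ entries, and let $y=\mu(\bar x(w^i)-z_i)$. Then $\nabla F_{w^i}(\bar x(w^i))=y+\nabla\psi(\bar x(w^i))$ and $\nabla\psi(z_i)=3\eps\theta_ie_1$. If $\theta_ie_1^\top y\ge0$, then
\[
\|\nabla F_{w^i}(\bar x(w^i))\|\ge\|y+3\eps\theta_ie_1\|-\frac{\|y\|}2\ge\frac{\|y\|+3\eps}{\sqrt2}-\frac{\|y\|}2>2\eps .
\]
By~\eqref{eq:goal} and Markov's inequality, the guesses $\theta_i=-\operatorname{sign}(e_1^\top y)$ are therefore all correct with probability at least $3/4$.

Next, we bound the information in the queries. After subtracting known terms, the answer at a query point $x^t$ is $o^t=\nabla\psi(x^t)+\xi^t$, where $\xi^t$ is the Gaussian noise. Put
\[
\Lambda_i=\frac{2d}{\sigma^2}\sum_t\nabla\psi_i(x^t)^\top o^t,\qquad\bar\Lambda=\frac1H\sum_{i=1}^H|\Lambda_i| .
\]
At most one $\nabla\psi_i$ is non-zero at any point, so the likelihood of the signs is proportional to $\prod_ie^{\theta_i\Lambda_i/2}$. Given the answers and the random seed of the algorithm, the signs are therefore independent, with means $\tanh(\Lambda_i/2)$. Using $u\tanh(u/2)\ge|u|-1$, we find
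\begin{equation}\label{eq:info}
H(\E[\bar\Lambda]-1)\le\E\Big[\sum_i\theta_i\Lambda_i\Big]=\frac{2d}{\sigma^2}\,\E\Big[\sum_t\|\nabla\psi(x^t)\|^2\Big]\le\frac{18dC_0^2\eps^2}{\sigma^2}\,\mathcal{C}.
\end{equation}
The equality holds by optional stopping, since $\nabla\psi$ is bounded and the number of queries has finite mean.

The posterior probability of any one sign vector is at most
\[
\prod_i\big(1+e^{-|\Lambda_i|}\big)^{-1}\le\exp\Big(-\frac12\sum_ie^{-|\Lambda_i|}\Big)\le\exp\Big(-\frac H2e^{-\bar\Lambda}\Big),
\]
where the last step is Jensen's inequality. Consequently,
\[
\tfrac34\le\Prob\big(\bar\Lambda>\tfrac12\ln H\big)+e^{-\sqrt H/2}.
\]
For large $\kappa_q$ we have $\ln H\ge8$. The probability on the right is then at least $1/2$, so $\E[\bar\Lambda]-1\ge\frac14\ln H-1\ge\frac18\ln H$. By~\eqref{eq:info},
\[
\mathcal{C}\ge\frac{\sigma^2H\ln H}{144\,d\,C_0^2\,\eps^2},
\]
which gives the second term.
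\end{proof}

\end{document}
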